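# Sharp Learning Rates for Collective Matrix Factorization under Negative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective matrix factorization (CMF) fits one latent subspace to several matrices. Lan, Wang and Huan showed that when the true subspaces may differ, its maximum risk is $\Omega(|\omega|^{-1/d})$, where $|\omega|$ counts the observations and $d$ is the dimension of the Grassmannian. That risk contains a bias which no amount of data removes, so their bound leaves the speed of learning open.

This paper determines the mini-max rate of the risk *in excess of the bias*, in the Gaussian factor model with fixed noise level and sampling probability. For two matrices the rate is $|\omega|^{-1/2}$. For a growing number of matrices of fixed size it is $1/\log|\omega|$, which is slower than every root. For $T$ matrices of size $n\times p$ with bias at most $h$ and $p\ge\max\{n,\log^3T\}$, it is
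$$\sqrt{\frac{d}{pT}}+\min\Big\{h,\ \frac{(d+\log T)^{1/4}}{\sqrt p\,(\log T)^{3/4}}\Big\},$$
up to dimension-free constants, and one estimator attains it for all $h$.

## 1 INTRODUCTION

CMF lets several matrices share information through a common low-rank factor [15]. It is consistent when the factor really is common [4], and the damage done otherwise is called *negative transfer*. Lan, Wang and Huan [6] measured this damage by the maximum risk $\mathfrak M(\hat\theta)$, the worst expected average distance from the estimated subspace to the true ones. They worked with two matrices as a representative case. Their main result [6, Theorem 9] is
$$\mathfrak M(\hat\theta)\ge c\,\tau^{1-1/d}\,(|\omega|\Sigma_A/\sigma^4)^{-1/d},\tag{1}$$
where $\tau$ is the diameter of the Grassmannian, $\Sigma_A$ is the mean squared norm of the loadings and $\sigma$ is the noise level. No upper bound accompanies (1).

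Later work obtained mini-max rates for estimating task-specific parameters when the subspaces are similar [16, 10, 8]. The closest is by Liu and Weng [8]. For $T$ fully observed matrices with $p$ columns and subspaces within distance $h$ of each other, their rate is
$$\sqrt{d/(pT)}+\min\{h,\sqrt{d/p}\},\tag{2}$$
up to logarithms and under mild conditions. Such bounds carry an unspecified multiple of $h$. They therefore cannot separate the cost of using one subspace from the cost of not knowing the best one. *How fast can CMF approach the best shared subspace?*

We answer with matching bounds on the excess risk. With many matrices, the $d$-th root in (1) becomes a logarithm, even after the bias is subtracted. Standard estimators bound the excess risk by the expression (2). We show that this is not optimal: the level $\sqrt{d/p}$ falls by a factor $d^{1/4}(\log T)^{3/4}$ when $d\ge\log T$, and no further.

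Several ingredients are borrowed. Moment matching and polynomial approximation for non-smooth functionals come from Lepski, Nemirovski and Spokoiny [7] and Cai and Low [1]. Those works estimate the value of a functional, whereas we must minimize one over a high-dimensional, non-convex set. The minimizer is known as the flag median [11], and a scalar relative of our problem is quantile deconvolution [5]. The classical gap between the testing scale $d^{1/4}$ and the estimation scale $d^{1/2}$ was used for multi-task averaging in [12].

Section two sets up the model. Section three gives a primary bound, which settles the case of two matrices, and section four gives the main theorem. Proofs and remarks occupy section five, and section six concludes.

## 2 PRELIMINARIES

**Matrix Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{op}$ for the operator norm and $\circ$ for the entrywise product. Let $\operatorname{dir}(V)=V/\|V\|$, with $\operatorname{dir}(0)=0$.

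**Sets and Metrics.** Let $1\le k\le n/2$. The Grassmannian $\mathbb G$ is identified with the rank-$k$ orthogonal projections of $\mathbb R^n$. It has dimension $d=k(n-k)\ge nk/2$ and diameter $\tau=\sqrt{2k}$, and
$$\|P-Q\|^2=2\langle I-P,Q\rangle\qquad(P,Q\in\mathbb G).\tag{3}$$
Let $\mathbb U$ be the set of $n\times n$ matrices of rank at most $2k$ and norm at most one.

**Generative Model.** There are $T\ge2$ matrices $M_t=D_tA_t\in\mathbb R^{n\times p}$ with $p\ge k$. The factor $D_t$ has $k$ orthonormal columns, and $P_t=D_tD_t^\top$ is an unknown point of $\mathbb G$. The law of the loadings is left open in [6]; we take their entries to be independent standard normal. Adding independent $\mathcal N(0,\sigma^2)$ noise to $M_t$ gives $Y_t$, whose columns are independent $\mathcal N(0,\sigma^2I+P_t)$.

**Sampling Model.** Each entry of each $Y_t$ is observed independently with probability $q$. We write $|\omega|=qnpT$ for the expected number of observations. Both $\sigma>0$ and $q\in(0,1]$ are known. Unless stated otherwise, constants $c,C,T_0$ depend only on $\sigma$ and $q$, and may change between occurrences.

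**CMF Estimator.** A CMF estimator $\hat\theta$ is any measurable map from the observations to $\mathbb G$. The loss is that of [6], and its minimum is the *bias*:
$$\ell(Q)=\frac1T\sum_{t=1}^T\|Q-P_t\|,\qquad \ell^*=\min_{Q\in\mathbb G}\ell(Q).$$
With suprema over $(P_1,\dots,P_T)$, the maximum risk and the maximum excess risk are
$$\mathfrak M(\hat\theta)=\sup\mathbb E\,\ell(\hat\theta),\qquad \mathfrak E_h(\hat\theta)=\sup_{\ell^*\le h}\mathbb E[\ell(\hat\theta)-\ell^*].$$
Note that $\mathfrak M\ge\mathfrak E_h$ for every $h\ge0$.

**Rates.** Put $L=\log T$ and
$$\eta=\min\Big\{\sqrt k,\sqrt{\frac d{pT}}\Big\},\qquad R^2=\min\Big\{k,\frac{\sqrt{k\min(n,p)L}+L}{p}\Big\},\qquad \delta=\frac RL,\qquad\gamma=\eta+\delta .$$

**Column Statistics.** For a column $y$ of $Y_t$ with mask $w\in\{0,1\}^n$, define $X_{ab}=w_aw_by_ay_b/q^2$ for $a\ne b$ and $X_{aa}=w_ay_a^2/q-\sigma^2$, as in [9]. Then $\mathbb EX=P_t$. The *statistic* of a set of columns is the average of these matrices. We split the columns of each matrix into three nearly equal groups, the first of size $\lceil p/3\rceil$.

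## 3 A PRIMARY BOUND

We begin with the setting of (1).

**Proposition 1.** *Every CMF estimator satisfies $\mathfrak E_0(\hat\theta)\ge c\eta$. If $T=2$, then for all $h\ge0$,*
$$\frac\tau2\le\inf_{\hat\theta}\mathfrak M(\hat\theta)\le\frac\tau2+C\eta,\qquad c\eta\le\inf_{\hat\theta}\mathfrak E_h(\hat\theta)\le C\eta .$$

The first claim is the familiar lower bound for principal subspaces [2, 17], included for completeness. The rest shows that the left side of (1) never tends to zero, so a learning rate has to concern the excess risk. For two matrices that rate is $|\omega|^{-1/2}$, whether or not they share a subspace. Any slowdown must come from the number of matrices.

### 3.1 BOUNDS FOR TWO STANDARD ESTIMATORS

Both estimators below use only the first group of columns. Let $\bar X_t$ be its statistic, and let $\hat P_t$ maximize $\langle\bar X_t,Q\rangle$ over $\mathbb G$. The *plug-in* estimator $\check Q$ minimizes $\check\ell(Q)=T^{-1}\sum_t\|Q-\hat P_t\|$. The *pooled* estimator $\bar Q$ maximizes $\langle\sum_t\bar X_t,Q\rangle$.

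**Lemma 2.** *For $x\ge1$, each of the bounds*
$$\|\hat P_t-P_t\|\le C\sqrt{\frac{k(n+x)}p},\qquad \ell(\bar Q)-\ell^*\le2\ell^*+C\sqrt{\frac{k(n+x)}{pT}}$$
*holds with probability at least $1-e^{-x}$. Moreover, $\mathbb E\ell(\check Q)-\ell^*\le C\sqrt T\eta$ and $\mathbb E\ell(\bar Q)-\ell^*\le2\ell^*+C\eta$.*

The better of the two estimators thus has excess risk of order at most (2).

## 4 A FINER BOUND

The main theorem needs four tools, two for the lower bound and two for the upper bound.

**Moment Matching.** We need two distributions with equal moments, one having an atom at zero and the other avoiding zero.

**Lemma 3.** *For every integer $K\ge1$ there are probability measures $\alpha,\beta$ on $[0,1]$ with the same moments of orders $2,4,\dots,2K$, such that their second moment is at most $3/K^2$, $\alpha(\{0\})\ge1/3$, and $\beta$ is supported on $[1/(3K),1]$.*

**Distance between Mixtures.** Let $O$ be an $(n-k)\times k$ matrix with orthonormal columns. As in [17], set
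$$P(z,O)=\begin{pmatrix}(1-z^2)I_k&z\sqrt{1-z^2}\,O^\top\\ z\sqrt{1-z^2}\,O&z^2OO^\top\end{pmatrix},\qquad P_\circ=P(0,O).$$
For real $|z|\le1$, this is a point of $\mathbb G$ at distance $\tau|z|$ from $P_\circ$. A random $O$ always has the uniform (Haar) law.

**Lemma 4.** *There are constants $c_1\in(0,1/100]$ and $C$ with the following property. Let $a=c_1R/\sqrt k$, $K=\lceil CL\rceil$ and $0<b\le a/2$. Draw $P_t=P(bx,O)$ with $x$ and $O$ independent. Then the laws of $Y_t$ under $x\sim\alpha$ and under $x\sim\beta$ are within $T^{-2}$ in total variation.*

**Candidate List.** The remaining tools are stated under the conditions
$$T\ge T_0,\qquad pT\ge n-k,\qquad p\ge L,\qquad\text{and either } n\le L^3\text{ or }p\ge L^3,\tag{4}$$
where $T_0$ is large. These imply
$$\eta=\sqrt{d/(pT)},\qquad 2pR^2\ge\sqrt{k\min(n,p)L}+L.\tag{5}$$
The next lemma is the key to the upper bound. It reduces $\mathbb G$ to a list whose size bound does not depend on the dimensions.

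**Lemma 5.** *Under (4), the first group of columns determines a set $\mathcal C\subset\mathbb G$ of at most $\exp(CL^9)$ points such that $\min_{\mathcal C}\ell\le\ell^*+C\gamma$ with probability at least $1-CT^{-4}$.*

**Scores.** The other two groups are used to evaluate the candidates. Put $r_1=T^{2/3}\gamma$.

**Lemma 6.** *Under (4), each $Q\in\mathbb G$ has a score $\hat\ell(Q)$, computed from the data, that always satisfies $|\hat\ell(Q)-\check\ell(Q)|\le2r_1$. Conditionally on any first group for which $\max_t\|\hat P_t-P_t\|\le r_1$,*
$$\Pr\{|\hat\ell(Q)-\ell(Q)|>C\gamma\}\le2\exp(-cT^{1/3}).$$

### 4.1 THE FINER BOUND

**Theorem 7.** *Let $1\le k\le n/2$, $p\ge k$, $T\ge2$ and $h\ge0$.*

*(a) Every CMF estimator satisfies*
$$\mathfrak E_h(\hat\theta)\ge c\,(\eta+\min\{h,\delta\}).$$

*(b) Suppose $p\ge L^3$, or else $p\ge L$ and $n\le L^3$. Then one estimator, which does not depend on $h$, satisfies*
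$$\mathfrak E_h(\hat\theta)\le C\,(\eta+\min\{h,\delta\}).$$

*(c) Without the conditions of (b), $\inf_{\hat\theta}\mathfrak E_h(\hat\theta)\le C_n(\eta+\min\{h,\delta\})$, where $C_n$ may also depend on $n$.*

The parameters play the following roles.

- $|\omega|$: fix $n,k,p$ and any $h>0$, however small, and let $T$ grow. Eventually $\delta=\sqrt k/L$, so the mini-max excess risk is $\Theta(1/\log|\omega|)$. At $h=0$ it is $\Theta(|\omega|^{-1/2})$. Negative transfer therefore raises the sample size needed for excess risk $\epsilon$ from $\Theta(\epsilon^{-2})$ to $\exp(\Theta(1/\epsilon))$.

- $d$: if $p\ge\max\{n,L^3\}$, then $\delta\asymp(d+L)^{1/4}p^{-1/2}L^{-3/4}$, which gives the formula in the abstract. The dimension does not enter any exponent.

- $h$: a bias below $\eta$ does not affect the rate. Between $\eta$ and $\delta$, every estimator pays a constant fraction of $h$ on top of the bias. Beyond $\delta$ this extra cost stops growing.

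- $T$: if $p\ge\max\{n,L^3\}$ and $d\ge L$, then $\delta\gtrsim\eta$ exactly when $T\gtrsim\sqrt d\,L^{3/2}$. With fewer matrices, the excess risk has the same order as if all subspaces were equal.

## 5 PROOFS AND REMARKS

Four auxiliary facts, Remarks 8 to 11, are proved in Section 5.1.

### Proof of Proposition 1

Let all $P_t$ equal $P(z,O)$, with $O$ random and $z=c\eta/\sqrt k$ for a small $c$. We may reveal all entries. By Remark 9, the likelihood ratio of the data relative to $P_\circ$ has second moment at most $\exp(CpTkz^2)\le e^{d/48}$.

The off-diagonal blocks give $\|P(z,O)-P(z,O')\|^2\ge z^2(2k-2\langle O,O'\rangle)$. So two such points in an open ball of radius $z\sqrt k/2$ have $\langle O,O'\rangle>k/2$. By symmetry and Remark 8, every such ball has prior mass at most $\pi_0=\min\{1/2,e^{-d/24}\}$. The Cauchy–Schwarz inequality yields
$$\Pr\{\|\hat\theta-P(z,O)\|<z\sqrt k/2\}\le(\pi_0e^{d/48})^{1/2}\le2^{-1/4}.$$
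Hence $\mathfrak E_0\ge c\eta$.

For $T=2$, the triangle inequality gives $\ell^*=\|P_1-P_2\|/2$, whose maximum is $\tau/2$. The upper bounds follow by applying Lemma 2 to $\check Q$. □

### Proof of Lemma 2

Suppose $Q$ maximizes $\langle P+B+W,\cdot\rangle$ over $\mathbb G$, where $P\in\mathbb G$. Then
$$\|Q-P\|^2=2\langle P,P-Q\rangle\le2\langle B+W,Q-P\rangle .$$
As $Q-P$ has rank at most $2k$ and norm at most $\tau$,
$$\|Q-P\|\le2\|B\|+2\tau\min\{1,\|W\|_{op}\}.$$
For $\hat P_t$, take $P=P_t$ and $B=0$. For $\bar Q$, let $P$ minimize $\ell$ and take $B=T^{-1}\sum_tP_t-P$, so that $\|B\|\le\ell^*$. Both tail bounds follow from Remark 10(ii), since $\ell$ is 1-Lipschitz.

Finally, put $\bar e=T^{-1}\sum_t\|\hat P_t-P_t\|$. The triangle inequality and integration of the first tail bound give
$$\sup_Q|\ell(Q)-\check\ell(Q)|\le\bar e,\qquad\mathbb E\bar e^2\le Cd/p.\tag{6}$$
The bounds in expectation follow from (6), the second tail bound and $\ell\le\tau$. □

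### Proof of Lemma 3

We sample the Jackson kernel on two interlaced grids. The function $F(\phi)=\sin^2(K\phi/2)/\sin^2(\phi/2)$ is a trigonometric polynomial of degree $K-1$, with mean $K$ and maximum $F(0)=K^2$. Let $N=3K$, and consider the grids $\{2j\pi/N\}$ and $\{(2j+1)\pi/N\}$ for $0\le j<N$. Averaging over either grid gives the exact mean of any trigonometric polynomial of degree below $N$.

Give mass $F(\phi)^2/Z$ to $x=\sin(\phi/2)$, where $Z$ normalizes, using the first grid for $\alpha$ and the second for $\beta$. For $0\le i\le K$, the function $F^2x^{2i}$ has degree $2K-2+i<N$. So $Z$ and the stated moments are the same on both grids.

We have $K^4\le Z\le K^2\cdot NK=3K^4$, which gives the atom. Since $F^2x^2\le F$, the second moment is at most $NK/Z\le3/K^2$. On the second grid, $x\ge\sin(\pi/(2N))\ge1/N$. □

### Proof of Lemma 4

Take $c_1$ and $\psi$ from Remark 9. Let $\kappa(z,z')=\mathbb E_{O,O'}e^{p\psi(z,z')}$, with $O,O'$ independent. This function is holomorphic, and it is even in each variable because $P(-z,O)=P(z,-O)$. For $|z|,|z'|\le a$, Remark 8 and the bound $|\langle O,O'\rangle|\le k$ give
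$$|\kappa|\le2\exp\Big(C\frac{pR^4}k+C\min\Big\{pR^2,\frac{p^2R^4}d\Big\}\Big).$$

Both terms in the exponent are $O(L)$. For the first, considering $L\le pk$ and $L>pk$ separately shows $R^2\le2\sqrt{kL/p}$. For the second, $pR^2\le2\max\{\sqrt{nkL},L\}$, so the minimum is at most $8L$.

Thus $|\kappa|\le T^{C'}$ for a constant $C'$. Cauchy's estimates give $\kappa=\sum_{i,j}\kappa_{ij}z^{2i}z'^{2j}$ with $|\kappa_{ij}|\le T^{C'}a^{-2i-2j}$.

Let $f_\alpha,f_\beta$ be the densities of the two laws relative to the law under $P_\circ$. The numbers $m_i=\int x^{2i}\,d(\alpha-\beta)$ lie in $[-1,1]$ and vanish for $i\le K$. Therefore
$$\mathbb E_\circ(f_\alpha-f_\beta)^2=\sum_{i,j>K}\kappa_{ij}b^{2i+2j}m_im_j\le T^{C'}16^{-K}\le T^{-4},$$
provided the constant in $K$ is large. The Cauchy–Schwarz inequality finishes the proof. □

### Proof of Lemma 5

Fix a finite $\delta$-net of $\mathbb G$. We will choose proxies $P'_t$, put $\ell'(Q)=T^{-1}\sum_t\|Q-P'_t\|$, and partition the net into at most $\exp(CL^9)$ cells. The list consists of one minimizer of $\ell'$ from each cell. By considering the cell of the best net point, it suffices to show that
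$$\ell-\ell'\ \text{ varies by at most }C\gamma\text{ on each cell}\tag{7}$$
with the stated probability.

**Case 1: $n\le L^3$.** Take $P'_t=\hat P_t$ and $r=L^8\delta$. By (5), $\delta^2\ge1/(2pL)$. Lemma 2 with $x=5L$ then gives $\max_t\|P_t-P'_t\|\le L^4\delta$ with probability at least $1-T^{-4}$.

For $V=Q-P'_t$, record the signs (including zero) of $V_e-jr/T$ and $V_e-jV_{e'}/T$, for all $t$, all entry positions $e,e'$ and all integers $|j|\le T$. A cell is a set of net points with the same record. These are the signs of $J\le T^3$ affine functions on $\mathbb R^{n^2}$. The standard count of faces in a hyperplane arrangement bounds the number of cells by $\sum_{i\le n^2}2^i\binom Ji\le\exp(CL^7)$.

Let $V^\flat=V\min\{1,r/\max_e|V_e|\}$. The record tells whether $V^\flat=V$. It also identifies a largest entry, its sign, and the ratios of the other entries to it up to $1/T$. Hence $V^\flat$ varies by at most $r/T$ per entry on a cell, and by at most $nr/T\le\delta$ in norm.

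Put $\Delta=P_t-P'_t$. The $t$-th term of $\ell-\ell'$ is $g(V)=\|V-\Delta\|-\|V\|$. This function is 2-Lipschitz, and for $V\neq0$,
$$0\le g(V)+\langle\Delta,\operatorname{dir}V\rangle\le\frac{\|\Delta\|^2}{2\|V\|}.$$
If $V^\flat\ne V$, both have the same direction and norm at least $r$. So $|g(V)-g(V^\flat)|\le\delta/2$. Thus $g(V)$ varies by at most $3\delta$ on a cell, which proves (7).

**Case 2: $n,p\ge L^3$.** Here (5) gives $p^{-1/2}\le\sqrt2\,\delta$.

*Step 1: proxies.* Form the matrix $H_t$ of Remark 11 from two halves of the first group. For any $(P'_t)\in\mathbb G^T$ and $Q\in\mathbb G$, put
$$E'_t=H_t-2(I-P'_t),\qquad\rho'_t(Q)=\|Q-P'_t\|,\qquad\xi'_t(Q)=|\langle E'_t,\operatorname{dir}(Q-P'_t)\rangle|.$$
Unprimed symbols refer to the true $(P_t)$. Call $(P'_t)$ *plausible* if, for a suitably large constant $C$,
$$\max_t|\langle E'_t,P'_t\rangle|\le CR^2,\qquad\sup_{U\in\mathbb U}\frac1T\sum_t|\langle E'_t,U\rangle|\le C\gamma,\qquad\sup_{Q\in\mathbb G}\frac1T\sum_t\xi'_t(Q)\le C\gamma.\tag{8}$$

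We claim that the truth is plausible with probability at least $1-CT^{-4}$. The first condition is in Remark 11.

For the others, fix signs $\epsilon_t\in\{\pm1\}$. By (11), Remark 10 with $N\asymp pT$ applies to each of the at most two terms of $T^{-1}\sum_t\epsilon_tE_t$. When $p\ge n$, we treat the term containing $I-X'_t$ conditionally on $(X'_t)$, on the event $\max_t\|I-X'_t\|_{op}\le C$. This event has probability at least $1-T^{-4}$ by Remark 10(ii). Take $x=2T$ and a union bound over all signs and all $s\le T$. Parts (iii) and (i) of Remark 10 give
$$\sup_{U\in\mathbb U}\frac1T\sum_t|\langle E_t,U\rangle|\le C\sqrt{\frac{d+T}{pT}},\qquad\max_s\frac1T\sum_t|\langle E_t,\operatorname{dir}(P_s-P_t)\rangle|\le\frac C{\sqrt p}.$$
Both bounds are $O(\gamma)$, so the second condition holds.

Given $Q$, let $P_s$ be the true subspace nearest to it. Then $\|Q-P_s\|\le\rho_t(Q)$ and $\|P_s-P_t\|\le2\rho_t(Q)$ for every $t$. Hence
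$$\xi_t(Q)\le|\langle E_t,\operatorname{dir}(Q-P_s)\rangle|+2|\langle E_t,\operatorname{dir}(P_s-P_t)\rangle|,$$
which gives the third condition and the claim.

Choose any plausible configuration as the proxies. The plausible set is compact, so the choice can be made measurably. If it is empty, take $\mathcal C=\{\check Q\}$.

*Step 2: cells.* We use a perceptron covering argument in the manner of Zhang [18]. Let $r=RL=\delta L^2$ and $\epsilon=\delta^2/5$. All net points with $\min_t\rho'_t(Q)\ge r$ form one cell.

For any other $Q$, take the first $s$ with $\rho'_s(Q)<r$. Put $V=Q-P'_s$ and $B_t=P'_t-P'_s$, and start from $\tilde V=0$. While some $t$ satisfies $\|B_t\|\le2r$ and $|\langle V-\tilde V,B_t\rangle|>\epsilon$, take the first such $t$ and add $\pm\epsilon B_t/(4r^2)$ to $\tilde V$, using the sign of that inner product.

Each step lowers $\|V-\tilde V\|^2$ by at least $\epsilon^2/(4r^2)$. So there are at most $4r^4/\epsilon^2=100L^8$ steps. Label $Q$ by $s$, the sequence of signed indices, and $\lfloor\|V\|^2/\epsilon\rfloor$. There are at most $\exp(CL^9)$ labels, and they define the remaining cells.

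The label determines $\tilde V$, and $\rho'_t(Q)^2=\|V\|^2-2\langle V,B_t\rangle+\|B_t\|^2$. Also, $\|B_t\|>2r$ forces $\rho'_t(Q)>r$. Thus for $Q,Q'$ in one cell, each $t$ satisfies
$$\min\{\rho'_t(Q),\rho'_t(Q')\}\ge r\qquad\text{or}\qquad|\rho'_t(Q)^2-\rho'_t(Q')^2|\le\delta^2.\tag{9}$$

*Step 3: variation on a cell.* Suppose the truth is plausible. Expanding $\langle H_t,Q\rangle$ by (3), once around $P_t$ and once around $P'_t$, gives
$$|\rho_t^2-\rho_t'^2|\le CR^2+\rho_t\xi_t+\rho'_t\xi'_t$$
at every point of $\mathbb G$. Under the first alternative of (9), divide by $\rho_t+\rho'_t\ge RL$. This gives $|\rho_t-\rho'_t|\le C\delta+\xi_t+\xi'_t$ at both $Q$ and $Q'$.

Under the second alternative, $|\rho'_t(Q)-\rho'_t(Q')|\le\delta$. Put $\zeta_t=|\langle E_t-E'_t,\operatorname{dir}(Q-Q')\rangle|$. Since $E_t-E'_t=2(P_t-P'_t)$, identity (3) gives
$$|\rho_t(Q)^2-\rho_t(Q')^2|\le\delta^2+\|Q-Q'\|\zeta_t\le\delta^2+(\rho_t(Q)+\rho_t(Q'))\zeta_t.$$
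It follows that $|\rho_t(Q)-\rho_t(Q')|\le\delta+\zeta_t$. This is trivial if $\rho_t(Q)+\rho_t(Q')\le\delta$, and follows by division otherwise.

Averaging over $t$ and using (8) proves (7). □

### Proof of Lemma 6

We adapt the hybrid estimator of [1]. Fix $Q=DD^\top$, where $D$ has orthonormal columns, and one matrix $t$. Write $u=\|Q-P_t\|^2$ and $B=6C_1R^2$, with $C_1$ from Remark 11. From the third group we build two estimators $S$ of $\sqrt u$. Each satisfies, on its own range of $u$,
$$|\mathbb ES-\sqrt u|\le C\delta,\qquad\mathbb E(S-\sqrt u)^2\le T^{1/3}\delta^2.\tag{10}$$

*The range $u\ge R^2$.* Form $H$ from two halves of the group, and let $S_1=\sqrt{\langle H,Q\rangle_+}$. For all real $x$,
$$|\sqrt{x_+}-\sqrt u|\le\frac{|x-u|}{\sqrt u},\qquad\Big|\sqrt{x_+}-\sqrt u-\frac{x-u}{2\sqrt u}\Big|\le\frac{(x-u)^2}{2u^{3/2}}.$$
By the variance bound of Remark 11, the bias is at most $CR/L$ and the mean squared error is at most $CR^2/L$. So (10) holds.

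*The range $u\le B$.* Let $K=\lfloor c_0L\rfloor$, with $c_0\le1/20$ to be chosen. Split the group into $2K$ equal blocks of at least $p/(16K)$ columns, discarding any remainder. Call their statistics $X_1,\dots,X_{2K}$. For $j\le K$ we construct $\hat u_j$ with
$$\mathbb E\hat u_j=u^j,\qquad\mathbb E\hat u_j^2\le C^KB^{2j},$$
where $C$ does not depend on $c_0$. Set $\hat u_0=1$.

If $p<n$, take $\hat u_j=\prod_{i\le j}2\langle I-X_i,Q\rangle$. By Remark 10 and (5), each factor has second moment at most $u^2+CkK/p\le CB^2$.

If $p\ge n$, regard $Z_i=\sqrt2(I-X_i)D$ as a vector in $\mathbb R^{nk}$. Its mean has squared norm $u$, and its covariance is at most $(CK/p)I$. By (5), $\Gamma=\mathbb EZ_iZ_i^\top$ satisfies
$$\|\Gamma\|_{op}\le C_2B,\qquad\|\Gamma\|^2\le2B^2+CnkK^2/p^2\le CKB^2.$$
With $\Pi$ the projection onto symmetric tensors, take
$$\hat u_j=\langle\Pi(Z_1\otimes\dots\otimes Z_j),\,Z_{K+1}\otimes\dots\otimes Z_{K+j}\rangle .$$
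Its mean is $u^j$. Since $\Pi$ commutes with $\Gamma^{\otimes j}$, its second moment is $\operatorname{tr}(\Pi(\Gamma^2)^{\otimes j})$. This is the sum of all monomials of degree $j$ in the eigenvalues of $\Gamma^2$, which is the coefficient of $z^j$ in $\det(I-z\Gamma^2)^{-1}$. Taking $z=1/(2C_2^2B^2)$ bounds it by $z^{-j}\exp(2z\|\Gamma\|^2)\le C^KB^{2j}$, as required.

By [1, Lemma 2], there is a polynomial $f(x)=\sum_{j\le K}a_jx^j$ with $|a_j|\le8^K$ and $|f(x)-\sqrt x|\le1/K$ on $[0,1]$. Put $S_2=\sqrt B\sum_ja_j\hat u_j/B^j$. Its bias is at most $\sqrt B/K$, and $\mathbb ES_2^2\le C^KB$. Choosing $c_0$ so that $C^K\le T^{1/4}$ gives (10).

*Combining the two.* Form another $H$ from the second group. Use $S_2$ if $\langle H,Q\rangle\le2C_1R^2$, and $S_1$ otherwise. This choice is independent of $S_1,S_2$. By Remark 11, it selects an estimator outside its range with probability at most $T^{-5}$.

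Clip the result to the interval $\|Q-\hat P_t\|\pm2r_1$, and let $\hat\ell(Q)$ be the average over $t$. The first claim is then immediate.

Under the conditioning, the interval contains $\sqrt u\pm r_1$ and lies within $\sqrt u\pm3r_1$. For an estimator within its range, clipping does not increase the squared error, and it moves the mean by at most $\mathbb E(S-\sqrt u)^2/r_1\le\delta$. So the $T$ independent errors have means $O(\gamma)$, variances at most $2T^{1/3}\gamma^2$ and magnitudes at most $3T^{2/3}\gamma$. Bernstein's inequality gives the second claim. □

### Proof of Theorem 7

**Part (a).** Proposition 1 supplies the term $\eta$. If $T\le T_0$, then $\delta\le C\eta$, so assume $T>T_0$ and $h>0$. With $a,K$ from Lemma 4, let
$$s=\min\{h/2,\ \tau a/(2K)\}\ge c\min\{h,\delta\},\qquad b=sK/\tau\le a/2 .$$
Fix $G_0,G_1\in\mathbb G$ at distance $s/100$, and for each of them a rotation that carries $P_\circ$ to it. An *$\alpha$-draw around $G_v$* is the rotated image of $P(bx,O)$ with $x\sim\alpha$. A $\beta$-draw is defined likewise. The distance of a draw from its center is $sKx$. Its second moment is at most $3s^2$, and for a $\beta$-draw it is at least $s/3$.

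Under hypothesis $v\in\{0,1\}$, the $P_t$ are independent. Each is, with equal probabilities, an $\alpha$-draw around $G_v$ or a $\beta$-draw around $G_{1-v}$. The hypotheses differ only by exchanging $\alpha$ and $\beta$ at each center. By Lemma 4 and rotation invariance, the two laws of $(Y_1,\dots,Y_T)$ are within $1/T$ in total variation. Masking cannot increase this distance.

We next show that $\ell$ has a sharp minimum at $G_v$. Put $\nu_t=\operatorname{dir}(G_v-P_t)$. Averaging over $O$ removes the off-diagonal blocks of $P(z,O)$, so
$$\|\mathbb E_O\operatorname{dir}(P_\circ-P(z,O))\|\le|z|,$$
and here $|z|\le b\le1/200$. For a $\beta$-draw, measuring the direction from $G_v$ instead of $G_{1-v}$ changes it by at most $2(s/100)/(s/3)=0.06$. Hence $\|\mathbb E\nu_t\|\le0.035$. Also $\Pr\{P_t=G_v\}\ge1/6$ and $\mathbb E\|P_t-G_v\|^2\le(1.75s)^2$.

By Chebyshev's inequality, with probability at least $1-C/T$,
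$$\frac{\#\{t:P_t=G_v\}}T\ge0.15,\qquad\Big\|\frac1T\sum_t\nu_t\Big\|\le0.05,\qquad\ell(G_v)\le2s\le h.$$
For $P_t\ne G_v$, convexity gives $\|Q-P_t\|\ge\|G_v-P_t\|+\langle\nu_t,Q-G_v\rangle$. On the displayed event we therefore have
$$\ell(Q)-\ell(G_v)\ge0.1\,\|Q-G_v\|\quad\text{for all }Q\in\mathbb G.$$
In particular, $\ell^*=\ell(G_v)\le h$.

The total variation bound gives $\sum_v\Pr_v\{\|\hat\theta-G_v\|\ge s/200\}\ge1-1/T$. So for some $v$, with probability at least $1/3$, both $\ell^*\le h$ and $\ell(\hat\theta)-\ell^*\ge s/2000$ hold. Thus $\mathfrak E_h(\hat\theta)\ge s/6000$.

**Part (b).** If $T<T_0$, use $\check Q$. If $pT<n-k$, then $\eta=\sqrt k$ and any estimator works. Otherwise (4) holds. Add $\check Q$ and $\bar Q$ to the list $\mathcal C$, which still depends only on the first group.

Apply Lemma 2 with $x=5L$, noting that $kL\le\max\{nk,L^2\}$ and $L^2/(pT)\le\delta^2$. It shows that $\max_t\|\hat P_t-P_t\|\le r_1$ and $\ell(\bar Q)\le3\ell^*+C\gamma$, except with probability $CT^{-4}$. By Lemmas 5 and 6 and a union bound over $\mathcal C$, there are a constant $C_0$ and an event $\mathcal A$ of probability at least $1-CT^{-4}$ on which
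$$\min_{\mathcal C}\ell\le\ell^*+C_0\gamma,\qquad\max_{\mathcal C}|\hat\ell-\ell|\le C_0\gamma,\qquad\ell(\bar Q)\le3\ell^*+C_0\gamma .$$

Let $\hat\theta=\bar Q$ if $\hat\ell(\bar Q)\le\min_{\mathcal C}\hat\ell+(3C_0+2)\gamma$. Otherwise let $\hat\theta$ minimize $\hat\ell$ over $\mathcal C$. On $\mathcal A$ the excess loss is at most $(6C_0+2)\gamma$. If moreover $\ell^*\le\delta$, then $\hat\theta=\bar Q$ on $\mathcal A$, and the expected excess loss of $\bar Q$ is at most $2\ell^*+C\eta$.

It remains to handle $\mathcal A^c$. We always have $\hat\ell(\hat\theta)\le\hat\ell(\check Q)+C\gamma$ and $|\hat\ell-\check\ell|\le2r_1$. By (6), the excess loss is always at most $Cr_1+2\bar e$. By the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes at most $CT^{-2}(r_1+\sqrt T\eta)$. This is $O(\eta)$ because $\delta\le C\sqrt T\eta$. Altogether,
$$\mathbb E\ell(\hat\theta)-\ell^*\le C(\eta+\min\{\ell^*,\delta\}).$$

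**Part (c).** Constants may now depend on $n$. For bounded $T$, use $\check Q$. For larger $T$ we have $n\le L^3$, so part (b) covers $p\ge L$. Suppose $p<L$, so that $\delta\ge1/L$. If $h\le\delta$, use $\bar Q$. It remains to attain excess risk $C/L$.

Fix $Q=DD^\top$ and let $Y$ consist of the first $k$ columns of $Y_t$. Then $W=D^\top YY^\top D$ is a $k\times k$ Wishart matrix with $k$ degrees of freedom and scale $\Gamma=\sigma^2I+D^\top P_tD$. Moreover,
$$\|Q-P_t\|^2=2k(1+\sigma^2)-2\operatorname{tr}\Gamma .$$

We use the zonal polynomials $\mathsf C_\lambda$, indexed by partitions $\lambda$ of $j$ into at most $k$ parts. By [13, Section 7.2], they are positive on positive definite matrices and satisfy
$$\sum_\lambda\mathsf C_\lambda(W)=(\operatorname{tr}W)^j,\qquad\mathbb E\,\mathsf C_\lambda(W)=b_\lambda\mathsf C_\lambda(\Gamma),\qquad b_\lambda=\prod_{i=1}^k\prod_{l=0}^{\lambda_i-1}(k-i+1+2l).$$
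Here $b_\lambda\ge\prod_i\lambda_i!\ge j!/k^j$. So $\sum_\lambda\mathsf C_\lambda(W)/b_\lambda$ is unbiased for $(\operatorname{tr}\Gamma)^j$ and lies in $[0,(k\operatorname{tr}W)^j/j!]$. Its second moment is at most $C^{j+1}$, because $\operatorname{tr}W$ is stochastically dominated by $(1+\sigma^2)\chi^2_{k^2}$ and $x^j/j!\le8^je^{x/8}$. Multiply it by $q^{-nk}$ when $Y$ is fully observed, and replace it by zero otherwise. This keeps the mean and changes only $C$.

With $f$ from the proof of Lemma 6, $\tau f(\|Q-P_t\|^2/\tau^2)$ is a polynomial of degree $K$ in $\operatorname{tr}\Gamma$, with coefficients bounded by $C^K$. Estimate it term by term and average over $t$. This estimates $\ell(Q)$ with bias at most $\tau/K$ and variance at most $C^K/T$. Take $K=\lfloor cL\rfloor$ so that the variance is at most $T^{-1/2}$.

Minimize this estimate over a $(1/K)$-net of $\mathbb G$ with at most $(CK)^{n^2}$ points. Bounding the largest deviation by the root of the sum of squared deviations, the excess risk is at most
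$$(2\tau+1)/K+2(CK)^{n^2/2}T^{-1/4}\le C/L.\qquad\square$$

### 5.1 REMARKS

**Remark 8.** *Let $m=n-k$. For random $O$, fixed $O'$ and real $\lambda$, $\mathbb Ee^{\lambda\langle O,O'\rangle}\le e^{3\lambda^2k/(2m)}$.*

*Proof.* Write a standard Gaussian $m\times k$ matrix as $G=OW^{1/2}$, where $W=G^\top G$ is independent of $O$. By invariance, $\mathbb EW^{1/2}=\mu I$ for some $\mu>0$. Hölder's inequality gives
$$(km)^3=(\mathbb E\operatorname{tr}W)^3\le(k\mu)^2\,\mathbb E\operatorname{tr}W^2=(k\mu)^2\,km(m+k+1),$$
so $\mu^2\ge m/3$. By Jensen's inequality, $\mathbb Ee^{\lambda\mu\langle O,O'\rangle}\le\mathbb Ee^{\lambda\langle G,O'\rangle}=e^{\lambda^2k/2}$. □

**Remark 9.** *Let $\Lambda_{z,O}$ be the likelihood ratio of one complete column under $P(z,O)$ relative to $P_\circ$. For a small $c_1\le1/100$, the function $\psi(z,z')=\log\mathbb E_\circ\Lambda_{z,O}\Lambda_{z',O'}$ extends holomorphically to a neighborhood of $\{|z|,|z'|\le c_1\}$. For $|z|,|z'|\le a\le c_1$,*
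$$|\psi|\le C(ka^4+a^2|\langle O,O'\rangle|).$$

*Proof.* Put $\Sigma=\sigma^2I+P_\circ$ and $\Delta=\Sigma^{-1/2}(P(z,O)-P_\circ)\Sigma^{-1/2}$, and define $\Delta'$ likewise. For complex $z,z'$ these matrices have rank at most $2k$ and operator norm at most $Ca$, which is below $1/2$ if $c_1$ is small. For real $z,z'$, a Gaussian integral gives
$$\psi=-\tfrac12\log\det(I-\Delta\Delta')=\sum_{j\ge1}\frac{\operatorname{tr}[(\Delta\Delta')^j]}{2j}.$$
The series defines the extension. The terms $j\ge2$ total $O(ka^4)$. In the term $j=1$, the diagonal blocks contribute $O(ka^4)$ and the off-diagonal blocks contribute $O(a^2|\langle O,O'\rangle|)$. □

**Remark 10.** *Let $X_1,\dots,X_N$ be the statistics of distinct columns, taken from any of the matrices. Put $W_j=B_j(X_j-\mathbb EX_j)B'_j$, where $B_j,B'_j$ are fixed with operator norms $O(1)$, and $W=N^{-1}\sum_jW_j$. For $x\ge1$, each of the following holds with probability at least $1-e^{-x}$.*

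*(i) For fixed $V_j$ with $\|V_j\|\le a$ and $\|V_j\|_{op}\le b$,*
$$\Big|N^{-1}\sum_j\langle W_j,V_j\rangle\Big|\le C\big(a\sqrt{x/N}+bx/N\big).$$

*(ii) $\|W\|_{op}\le C(\sqrt{(n+x)/N}+(n+x)/N)$.*

*(iii) If $n+x=O(N)$, then $\sup_{U\in\mathbb U}\langle W,U\rangle\le C\sqrt{(d+x)/N}$.*

*In particular, (i) gives $\operatorname{Var}\langle W,V\rangle\le C\|V\|^2/N$.*

*Proof.* We use the Hanson–Wright inequality [14]. If $\zeta$ has independent centered coordinates with bounded sub-Gaussian norms, then $\zeta^\top F\zeta$ is within $C(\|F\|\sqrt x+\|F\|_{op}x)$ of its mean with probability at least $1-2e^{-x}$.

(i) Absorb $B_j,B'_j$ into $V_j$ and symmetrize. Stack the columns into $y\sim\mathcal N(0,\Sigma)$ and the masks into $w$. The average in (i) is the centered version of $(w\circ y)^\top F(w\circ y)$, where $F$ is block diagonal with blocks
$$N^{-1}\big[q^{-2}V_j-(q^{-2}-q^{-1})\operatorname{diag}V_j\big].$$
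Thus $\|F\|\le Ca/\sqrt N$ and $\|F\|_{op}\le Cb/N$, while $\|\Sigma\|_{op}=1+\sigma^2$.

Given $w$, Hanson–Wright bounds the deviation from the conditional mean $w^\top(F\circ\Sigma)w$. Write $w=q\mathbf 1+\zeta$. We have $\|F\circ\Sigma\|\le C\|F\|$, and Schur's inequality gives $\|F\circ\Sigma\|_{op}\le C\|F\|_{op}$. So Hanson–Wright also bounds the part quadratic in $\zeta$. The vector $(F\circ\Sigma)\mathbf 1$ is the diagonal of $F\Sigma$ and has norm at most $C\|F\|$. Hoeffding's inequality therefore bounds the linear part.

(ii) Apply (i) to $uv^\top$, with $u,v$ in a $1/4$-net of the unit sphere of size at most $9^n$.

(iii) Call the supremum $S$ and put $z=\sqrt{(d+x)/N}$. By (ii), $\|W\|_{op}\le C_3$ except with probability $e^{-x-1}$. The supremum is attained at a normalized truncated singular value decomposition $U^*$ of $W$, for which $\|U^*\|_{op}=\|W\|_{op}/S$. So either $S\le C_3z$, or $U^*$ lies in
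$$\mathbb U'=\{U\in\mathbb U:\|U\|=1,\ \|U\|_{op}\le1/z\}.$$

Unit-norm matrices of rank at most $2k$ have an $\epsilon$-net of size at most $(9/\epsilon)^{(2n+1)2k}$ [3, Lemma 3.1]. Hence $\mathbb U'$ contains a $1/4$-net of itself of size at most $e^{Cd}$. By (i), $\langle W,U\rangle\le C(z+z^2/z)$ on this net, except with probability $e^{-x-1}$. The difference between $U^*$ and its nearest net point splits into two orthogonal matrices of rank at most $2k$. So $S\le Cz+(\sqrt2/4)S$. □

**Remark 11.** *Assume (4). Let $X,X'$ be the statistics of two disjoint sets of at least $cp$ columns of one matrix, whose subspace is $P$. Put*
$$H=2(I-X)\ \text{ if }p<n,\qquad H=2(I-X)(I-X')\ \text{ if }p\ge n,$$
*and $E=H-2(I-P)$. Fix $Q\in\mathbb G$ and let $u=\|P-Q\|^2$. Then $\langle H,Q\rangle$ has mean $u$ and variance at most $C(uR^2+R^4)/L$. For a constant $C_1\ge2$, with probability at least $1-T^{-5}$,*
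$$|\langle E,P\rangle|\le C_1R^2,\qquad|\langle H,Q\rangle-u|\le u/2+C_1R^2 .$$

*Proof.* With $\Xi=X-P$ and $\Xi'=X'-P$,
$$E=-2\Xi\ \text{ if }p<n,\qquad E=-2(I-P)\Xi'-2\Xi(I-X')\ \text{ if }p\ge n.\tag{11}$$
So $E$ is centered, and (3) gives the mean. Below we apply Remark 10 with $x=6L=O(p)$ and compare the results with (5).

If $p<n$, the variance is at most $Ck/p\le CR^4/L$. Also $|\langle E,P\rangle|\le C\sqrt{kL/p}\le CR^2$.

If $p\ge n$, write $Q=DD^\top$. Then $\langle H,Q\rangle$ is the inner product of the independent vectors $\sqrt2(I-X)D$ and $\sqrt2(I-X')D$ in $\mathbb R^{nk}$. Their common mean has squared norm $u$, and their covariances are at most $(C/p)I$. The variance is therefore at most $C(u/p+nk/p^2)\le C(uR^2+R^4)/L$.

Still for $p\ge n$, (11) gives $\langle E,P\rangle=2\langle\Xi,P\Xi'\rangle$. By Remark 10(iii),
$$\|P\Xi'\|=\langle\Xi',\operatorname{dir}(P\Xi')\rangle\le C\sqrt{(d+L)/p}.$$
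Conditionally on $X'$, Remark 10(i) then gives $|\langle E,P\rangle|\le C\sqrt{(d+L)L}/p\le CR^2$. Remark 10(ii) gives $\|I-X'\|_{op}\le C$.

In both cases, applying Remark 10(i) to the terms of (11) gives
$$|\langle E,Q-P\rangle|\le C\sqrt{uL/p}\le u/2+CR^2.$$
Finally, $\langle H,Q\rangle-u=\langle E,P\rangle+\langle E,Q-P\rangle$. □

## 6 CONCLUSION AND DISCUSSION

Lan, Wang and Huan argued that negative transfer both creates a bias and slows learning. Theorem 7 separates the two effects and gives the order of the second. There is no slowdown for two matrices. For many matrices of fixed size, the rate falls from $|\omega|^{-1/2}$ to $1/\log|\omega|$, and this rate is attained.

The result has limits. We treat $k\le n/2$ and Gaussian loadings, and we do not track the dependence on $\sigma$ and $q$. Outside the conditions of Theorem 7(b), the bounds match only up to a factor depending on $n$. The optimal estimator has large constants and is not claimed to run in polynomial time. Finally, the logarithmic rate belongs to the unsquared loss of [6]. By (3), the squared loss depends only on the average of the $P_t$, which pooling estimates at the parametric rate.

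## References

[1] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

[2] T. T. Cai, Z. Ma, and Y. Wu. Sparse PCA: optimal rates and adaptive estimation. *Annals of Statistics*, 41(6), 2013.

[3] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4), 2011.

[4] S. Gunasekar, M. Yamada, D. Yin, and Y. Chang. Consistent collective matrix completion under joint low rank structure. In *AISTATS*, 2015.

[5] P. Hall and S. N. Lahiri. Estimation of distributions, moments and quantiles in deconvolution problems. *Annals of Statistics*, 36(5), 2008.

[6] C. Lan, J. Wang, and J. Huan. Towards a theoretical understanding of negative transfer in collective matrix factorization. In *UAI*, 2016.

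[7] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[8] D. Liu and H. Weng. Robust multi-task learning for principal component analysis. arXiv:2609.20733, 2026.

[9] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 20(3), 2014.

[10] Z. Ma, C. Gao, R. Ma, and R. Duan. Transfer learning for singular subspace estimation: minimax optimality and principal-angle penalization. arXiv:2612.12296, 2026.

[11] N. Mankovich, E. King, C. Peterson, and M. Kirby. The flag median and FlagIRLS. In *CVPR*, 2022.

[12] H. Marienwald, J.-B. Fermanian, and G. Blanchard. High-dimensional multi-task averaging and application to kernel mean embedding. In *AISTATS*, 2021.

[13] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[14] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

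[15] A. P. Singh and G. J. Gordon. Relational learning via collective matrix factorization. In *SIGKDD*, 2008.

[16] Y. Tian, Y. Gu, and Y. Feng. Learning from similar linear representations: adaptivity, minimaxity, and robustness. *Journal of Machine Learning Research*, 26, 2025.

[17] V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41(6), 2013.

[18] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.
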